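# A Short Proof of Convergence for Reinforcement Learning in Negative Definite Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the convergence theorem of Lahkar and Seymour for the replicator continuity equation. If the game is negative definite and the initial distribution of mixed strategies gives no mass to the boundary of the simplex, then the population mean converges to the Nash equilibrium. For each such fixed distribution, the equilibrium is also Lyapunov stable under the associated distributional dynamics. The proof uses two upper bounds on the agents' mean regret and one convergent subsequence. It dispenses with the Jacobian, fixed point and inversion arguments of the original. It also covers boundary equilibria at which the original Lyapunov function is infinite. For negative semi-definite games, we prove stability of every equilibrium at which that function is finite, and show by example that without this proviso the set of equilibria can be unstable.

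**Keywords:** Reinforcement Learning; Continuity Equation; Negative Definite Games; Regret.

**JEL classification:** C72; C73.

## 1 Introduction

When the members of a large population learn only from their own payoffs, none of them need ever come close to equilibrium play. One may still hope that the population does so on average. Lahkar and Seymour (2010), henceforth LS, study this question for the learning rule of Cross (1973) and Börgers and Sarin (1997), under which the distribution of mixed strategies obeys a non-linear continuity equation.[^1] Their central convergence result, Theorem 7.1, concerns negative definite games. It says that the population mean tends to the Nash equilibrium, provided that almost every agent starts with a completely mixed strategy.

The proof in LS passes to a finite-dimensional system in an auxiliary variable $\xi$. The map from $\xi$ to the population mean is shown to be a homeomorphism, by a Jacobian calculation, a fixed point theorem, a convex potential and the inverse function theorem. This yields a point $\xi^*$ corresponding to the equilibrium, to which a Lyapunov argument is applied. The Lyapunov function is a population version of the entropy function of classical replicator theory (Hofbauer and Sigmund, 1998).

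Related arguments are now standard. Mertikopoulos and Sandholm (2016, 2018) use Fenchel couplings and Bregman divergences in place of entropy. Abdelraouf, Piliouras and Shamma (2025) deduce convergence in strictly contractive games from a finite bound on regret. These methods need the divergence or the regret to be finite, and the hypotheses of LS do not ensure this. At a boundary equilibrium the population's regret can be unbounded, and the Lyapunov function of LS can equal $-\infty$ on a whole edge of the simplex (section 5.1). Their argument as written does not cover this case. De Marchi, Malitsky and Taylor (2026) overcome a similar difficulty in convex minimization with logarithmic barriers, but they rely on an objective function, which a general game does not have.

Our proof never constructs $\xi^*$ and never evaluates a function at the equilibrium. We consider only the regret accumulated between two finite times, which is always finite. Negative definiteness bounds it from below, and we bound it from above in two ways. The first bound forces the mean to come close to the equilibrium. The second shows that a mean which has come close cannot leave again.

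Several ingredients are borrowed. The explicit solution of the continuity equation and the derivative of mean entropy are due to LS, and we rederive both in a few lines. The identity between regret and change in entropy is classical (see Sorin, 2020). Taking limits of departures from a small neighbourhood is a device familiar from the Butler–McGehee lemma (Freedman and Waltman, 1984). What we add is the combination of the two regret bounds. No result of LS, or of the other papers cited, is assumed.

LS append to their theorem the assertion that the set of equilibria of a negative *semi*-definite game is Lyapunov stable. This assertion is false under their hypotheses alone. We prove it when their Lyapunov function is finite at the equilibria, and give a counterexample to the unrestricted version.

Section 2 sets out the model and section 3 proves the regret bounds. Section 4 states the theorems, section 5 gives two examples, and section 6 concludes. The remaining proofs are in the appendix. The complete proof of the convergence theorem consists of Lemmas 2.2 and 3.1 and Appendices A.1 and A.2.

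[^1]: A journal version appeared as Lahkar and Seymour (2013). Our numbering and comments refer only to the 2010 text.

## 2 The Replicator Continuity Equation

Let $U=(u_{ij})$ be the $n\times n$ payoff matrix of a symmetric game, and let $\Delta$ be the simplex of mixed strategies. Write $e_i$ for the vertices of $\Delta$, $e=(1,\dots,1)$, and $\mathbb R^n_0=\{z: e\cdot z=0\}$. Products, quotients, exponentials and logarithms of vectors are taken componentwise, and $|z|=\sum_i|z_i|$. A point $x^*\in\Delta$ is a Nash equilibrium if $(x^*-y)\cdot Ux^*\ge0$ for all $y\in\Delta$.

The population state is a probability measure $P_t$ on $\Delta$, with mean $\mu(t)$. Put $R_i(x)y=x_i(e_i-x)\cdot Uy$. The *replicator continuity equation* requires that, for every smooth $\phi$,

$$\frac{d}{dt}\int_\Delta\phi\,dP_t=\int_\Delta\nabla\phi(x)\cdot R(x)\mu(t)\,P_t(dx).\tag{1}$$

Throughout the paper we fix an initial distribution $P_0$ with

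$$P_0(\partial\Delta)=0.\tag{2}$$

Let $X$ be a random vector with law $P_0$, write $\mathbb E$ for expectation over $X$, and put $m=\min_iX_i$. Assumption (2) says that $m>0$ almost surely.

### 2.1 Trajectories

The *trajectory* starting from $\xi(0)\in\Delta$ is defined by

$$\xi(t)=\frac{\xi(0)e^{C(t)}}{\xi(0)\cdot e^{C(t)}},\qquad x(t)=\frac{\xi(t)X}{\xi(t)\cdot X},\qquad \mu(t)=\mathbb E\,x(t),\qquad \dot C=U\mu,\quad C(0)=0.\tag{3}$$

The right-hand side of the equation for $C$ is Lipschitz in $C$, so there is a unique global solution. Differentiating gives

$$\dot x=R(x)\mu,\qquad \dot\xi=R(\xi)\mu.\tag{4}$$

The second equation is the *distributional replicator dynamics* of LS, and the random vector $x(t)$ is the strategy of a randomly chosen agent. A trajectory restarted at a later time is again a trajectory. Coordinates outside the support of $\xi(0)$ vanish identically, and we omit them from expressions involving logarithms.

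**Proposition 2.1** *Along any trajectory, the law of $x(t)$ solves (1). The only solution of (1) with initial condition $P_0$ is the one obtained from $\xi(0)=e/n$.*

The proof is in Appendix A.1.

We call a closed set $N\subset\Delta$ *Lyapunov stable* if for every $\delta>0$ there is an $\eta>0$ such that every trajectory with $\operatorname{dist}(\mu(0),N)<\eta$ has $\operatorname{dist}(\mu(t),N)<\delta$ for all $t\ge0$. As in the proof given by LS, $P_0$ is held fixed and the initial point $\xi(0)$ varies.

### 2.2 Elementary bounds

Fix $M>0$ such that any two entries of $U$ differ by at most $M$.

**Lemma 2.2** *The following hold along every trajectory.*

1. *The functions $\ln x_i(t)$, $\ln\xi_i(t)$ and $\mu(t)$ are $M$-Lipschitz, and $\mu_i(s)\le e^{M|t-s|}\mu_i(t)$.*
2. *We have $x_i\ge m\,\xi_i$. For each $a>0$ there is a $\lambda(a)\in(0,1)$, depending only on $a$ and $P_0$, such that $\mu_i\ge a$ implies $\xi_i\ge\lambda(a)$.*

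*Proof.* By (4), $|\dot x_i|\le Mx_i$ and $|\dot\xi_i|\le M\xi_i$, which gives part 1. Both $X_i$ and $\xi\cdot X$ lie in $[m,1]$, so $m\xi_i\le x_i\le\xi_i/m$. Hence $\mu_i\le\mathbb E\min\{1,\xi_i/m\}$. By bounded convergence we may choose $\lambda(a)$ with $\mathbb E\min\{1,\lambda(a)/m\}<a$. ■

## 3 Mean Regret

Let $x^*\in\Delta$ have support $S$, and consider a trajectory with $\xi_i(0)>0$ for all $i\in S$. Define

$$G(s,t)=\mathbb E\left[x^*\cdot\ln\frac{x(t)}{x(s)}\right].\tag{5}$$

The random variable in brackets is bounded in absolute value by $M|t-s|$, so $G$ is always finite. Identity (6) below shows that $G$ is the agents' mean regret at not having played $x^*$ between times $s$ and $t$.

**Lemma 3.1** *For all $s,t\ge0$,*

$$G(s,t)=\int_s^t(x^*-\mu(r))\cdot U\mu(r)\,dr,\tag{6}$$

$$G(s,t)\le(x^*-\mu(s))\cdot\ln\frac{\xi(t)}{\xi(s)}.\tag{7}$$

*If $s\le t$ and $\xi_i(s)\ge\lambda>0$ for all $i\in S$, then also*

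$$G(s,t)\le\mathbb E\min\left\{M(t-s),\ \ln\frac1{\lambda m}\right\}.\tag{8}$$

*Proof.* By (4), $\frac{d}{dt}\,x^*\cdot\ln x=(x^*-x)\cdot U\mu$. Integrating and taking expectations gives (6).

The inequality $\ln u\le u-1$ gives $x(s)\cdot\ln\big(x(t)/x(s)\big)\le0$. Therefore

$$x^*\cdot\ln\frac{x(t)}{x(s)}\le(x^*-x(s))\cdot\ln\frac{x(t)}{x(s)}=(x^*-x(s))\cdot\ln\frac{\xi(t)}{\xi(s)}.$$

The equality holds because, by (3), the two logarithms differ by the same amount in every coordinate, while the coordinates of $x^*-x(s)$ sum to zero. Taking expectations gives (7).

Finally, for $i\in S$ we have $x_i(t)\le1$ and $x_i(s)\ge\lambda m$. So the bracket in (5) is at most $\ln(1/(\lambda m))$. It is also at most $M(t-s)$, and (8) follows. ■

## 4 Convergence and Stability in Classes of Games

### 4.1 Negative definite games

A game is *negative definite* if $z\cdot Uz<0$ for all non-zero $z\in\mathbb R^n_0$. The following result is Theorem 7.1 of LS for these games, and is proved in Appendix A.2.

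**Theorem 4.1** *Let $U$ be negative definite, with Nash equilibrium $x^*$, and let $P_0(\partial\Delta)=0$. Then the mean of the solution of (1) with initial condition $P_0$ converges to $x^*$. Moreover, $x^*$ is Lyapunov stable, and $\mu(t)\to x^*$ along every trajectory for which the support of $\xi(0)$ contains that of $x^*$.*

The idea is as follows. By (6), regret accumulates whenever the mean is away from $x^*$. By (8), regret grows sublinearly, so the mean must approach $x^*$. By (7), a mean that starts near $x^*$ can accumulate little regret, and hence cannot travel far. The only point needing care is that some of the logarithms in (7) may be large.

### 4.2 Negative semi-definite games

Suppose now only that $z\cdot Uz\le0$ on $\mathbb R^n_0$. The Lyapunov function of LS is

$$K(\xi)=-x^*\cdot\ln\xi+\mathbb E\ln(\xi\cdot X).\tag{9}$$

At a point with the same support $S$ as $x^*$, it is finite exactly when

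$$\mathbb E\ln\sum_{i\in S}X_i>-\infty.\tag{10}$$

This condition is automatic if $x^*$ is interior. In Appendix A.3 we prove the following.

**Theorem 4.2** *Let $U$ be negative semi-definite, and let $P_0(\partial\Delta)=0$. Every Nash equilibrium satisfying (10) is Lyapunov stable. If all Nash equilibria satisfy (10), then the set of Nash equilibria is Lyapunov stable.*

Section 5.2 shows that (10) cannot be dropped from either statement.

### 4.3 Positive definite games

Reversing time in (7) also yields the instability theorem of LS, their Theorem 7.2. The proof is in Appendix A.4.

**Theorem 4.3** *Suppose $z\cdot Uz>0$ for all non-zero $z\in\mathbb R^n_0$, and let $x^*$ be an interior Nash equilibrium. Let $P_0(\partial\Delta)=0$, and suppose the mean of $P_0$ is not $x^*$. Then for every $a>0$, the mean of the solution of (1) lies outside $\{y\in\Delta:\min_iy_i>a\}$ at arbitrarily large times.*

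## 5 Two Examples

### 5.1 Unbounded regret: a $3\times3$ example

Let $(Uy)_i=\delta_{i1}-y_i$ for $y\in\Delta$ and $i=1,2,3$. This game is negative definite, with equilibrium $x^*=e_1$. Take $X=(W/2,\,W/2,\,1-W)$, where $0<W<1$ and $\mathbb E\ln W=-\infty$.

Then (2) holds, but $K(\xi)=-\infty$ whenever $\xi_3=0$ and $\xi_1>0$. The sublevel sets of $K$ therefore do not shrink to a point.

Theorem 4.1 nevertheless gives $x_1(t)\to1$ in probability. We have $\ln(x_1(t)/X_1)\ge\ln\xi_1(t)$, which is bounded below by Lemma 2.2. Fatou's lemma then shows that $G(0,t)\to\infty$. So the mean converges although its regret is unbounded.

### 5.2 Instability in a semi-definite game: a $4\times4$ example

Add a neutral strategy to Rock–Paper–Scissors:[^2]

$$U=\begin{pmatrix}0&-1&1&0\\1&0&-1&0\\-1&1&0&0\\0&0&0&0\end{pmatrix}.$$

The matrix is skew-symmetric, hence negative semi-definite. Its Nash equilibria are the points with $y_1=y_2=y_3$. Let

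$$X=\frac{(e^Z,1,1,1)}{e^Z+3},\qquad \Pr(Z>z)=\frac1{1+z}\quad(z\ge0),$$

so that (2) holds.

**Proposition 5.1** *For this game and this $P_0$, neither the equilibrium $e_4$ nor the set of Nash equilibria is Lyapunov stable.*

*Proof.* Put $c_i=\ln(\xi_i/\xi_4)$. Then $x(t)$ is proportional to $(e^{Z+c_1},e^{c_2},e^{c_3},1)$, and

$$\dot c_1=\mu_3-\mu_2,\qquad\dot c_2=\mu_1-\mu_3,\qquad\dot c_3=\mu_2-\mu_1.$$

Given $k\ge1$, define $T$ by $\ln\frac{1+k+T}{1+k}=4(k+1)$, and start from $c(0)=(-k,-k,-k-T)$. On $[0,T]$ we have $c_3\le t-k-T\le0$, and so $\mu_3\le e^{t-k-T}$. Hence $\int_0^T\mu_3\,dt\le1$, and $-k-t\le c_1\le1-k$.

Suppose $c_2<0$ throughout $[0,T]$. Then every agent with $Z>k+t$ has $x_1(t)\ge\frac14$, so $\mu_1(t)\ge1/(4(1+k+t))$. Integrating gives $c_2(T)\ge-k+(k+1)-1=0$, a contradiction.

Thus $c_2(\tau)=0$ for some $\tau\le T$. At that time

$$\mu_2=\mu_4,\qquad\mu_3\le e^{-k},\qquad\mu_1\le\mathbb E\min\{1,e^{Z+1-k}\}.$$

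As $k\to\infty$, it follows that $\mu(0)\to e_4$ while $\mu(\tau)\to(0,\frac12,0,\frac12)$. The latter point is not a Nash equilibrium. ■

[^2]: The Cross rule requires payoffs in $[0,1]$. Replacing each $u_{ij}$ by $(1+u_{ij})/2$ achieves this and only rescales time.

## 6 Discussion and Conclusion

Convergence of the mean in negative definite games rests on two simple features of the model. Each agent has sublinear regret, and all agents reweight their initial strategies by the same vector $\xi(t)$. These features give (8) and (7) respectively. Neither requires that the map from $\xi$ to $\mu$ be invertible, or that mean entropy be finite.

Section 5.2 shows that the care taken over infinite entropy is necessary. In a semi-definite game, a heavy tail in the initial distribution can carry the mean far from the equilibrium set, even though $K$ never increases. Strict definiteness prevents this by limiting how long a departure from equilibrium can take.

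We have not treated the theorem of LS on doubly symmetric games. Nor does our argument give a rate of convergence, since it passes to a subsequence. It would be interesting to know how the rate depends on the tail of $\ln(1/m)$.

## A Appendix

### A.1 Proof of proposition 2.1

The first assertion follows by differentiating $\mathbb E\,\phi(x(t))$ and using (4).

For the second, let $P_t$ solve (1), with mean $\mu(t)$, and put $C(t)=\int_0^tU\mu(r)\,dr$. The map

$$\Phi_t(x)=\frac{xe^{C(t)}}{x\cdot e^{C(t)}}$$

is the flow of $\dot x=R(x)\mu(t)$ on $\Delta$. Its inverse is obtained by replacing $C$ with $-C$.

Given a smooth $\psi$, put $\phi_t=\psi\circ\Phi_t^{-1}$. This function is constant along the flow, so $\partial_t\phi_t+\nabla\phi_t\cdot R(x)\mu(t)=0$. The difference quotients of $\phi_t$ in $t$ converge uniformly on $\Delta$, and $P_t$ is weakly continuous. The product rule therefore applies, and (1) gives $\frac{d}{dt}\int\phi_t\,dP_t=0$.

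Hence $\int\psi\circ\Phi_t^{-1}\,dP_t=\int\psi\,dP_0$ for every smooth $\psi$. That is, $P_t$ is the law of $\Phi_t(X)$. This is (3) with $\xi(0)=e/n$. ■

### A.2 Proof of theorem 4.1

Let $S$ be the support of $x^*$, and put $d(t)=|\mu(t)-x^*|$. Choose $\gamma>0$ such that $z\cdot Uz\le-\gamma|z|^2$ on $\mathbb R^n_0$. Since $x^*$ is a Nash equilibrium,

$$(x^*-\mu)\cdot U\mu=(x^*-\mu)\cdot Ux^*-(\mu-x^*)\cdot U(\mu-x^*)\ge\gamma d^2.\tag{11}$$

By (6), therefore,

$$\gamma\int_s^td(r)^2\,dr\le G(s,t)\qquad(s\le t).\tag{12}$$

**Step 1: the mean approaches $x^*$.** Given $\lambda\in(0,1)$ and $\eta>0$, bounded convergence provides a $T=T(\lambda,\eta)$ with

$$\mathbb E\min\left\{M,\ \frac1T\ln\frac1{\lambda m}\right\}<\gamma\eta^2.$$

By (8) and (12), on any trajectory with $\xi_i(s)\ge\lambda$ for all $i\in S$, we have $d<\eta$ somewhere in $[s,s+T]$.

**Step 2: $x^*$ is stable.** Suppose not. Then there are $\delta>0$, trajectories indexed by $k$, and times $t_k$, with $d^k(0)\to0$ and $d^k(t_k)\ge\delta$. Passing to a subsequence, assume that $\mu^k(t_k)\to y$. Choose $a>0$ so that every positive coordinate of $x^*$ and of $y$ is at least $2a$, and let $\lambda=\lambda(a)$ be as in Lemma 2.2.

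Now fix $0<\eta<\min\{a,\delta/2\}$. For large $k$, let $s_k$ be the last time before $t_k$ at which $d^k=\eta$. We drop the index $k$ from the notation.

For $i\in S$ we have $\mu_i(s)\ge a$, and so $\xi_i(s)\ge\lambda$. Since $d\ge\eta$ on $[s,t]$, Step 1 gives $t-s\le T=T(\lambda,\eta)$. Since $d$ is $M$-Lipschitz, $[s,t]$ ends with an interval of length $\delta/(2M)$ on which $d\ge\delta/2$. So (12) and (7) give

$$\frac{\gamma\delta^3}{8M}\le\sum_iw_i,\qquad w_i=\big(x_i^*-\mu_i(s)\big)\big(\ln\xi_i(t)-\ln\xi_i(s)\big).\tag{13}$$

Both logarithms in $w_i$ are non-positive. There are three cases.

- If $x_i^*>\mu_i(s)$, then $i\in S$ and $\xi_i(s)\ge\lambda$. So $w_i\le|x_i^*-\mu_i(s)|\ln(1/\lambda)$.
- If $x_i^*\le\mu_i(s)$ and $y_i>0$, then $\xi_i(t)\ge\lambda$ for large $k$. The same bound holds.
- If $x_i^*\le\mu_i(s)$ and $y_i=0$, then Lemma 2.2 gives $w_i\le MT\mu_i(s)\le MTe^{MT}\mu_i(t)$. This bound tends to $0$ as $k\to\infty$.

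Since $\sum_i|x_i^*-\mu_i(s)|=\eta$, letting $k\to\infty$ in (13) yields

$$\frac{\gamma\delta^3}{8M}\le\eta\ln\frac1\lambda.$$

But $\lambda$ was chosen before $\eta$, and $\eta$ may be arbitrarily small. This is a contradiction.

**Step 3: convergence.** If $\xi_i(0)>0$ for all $i\in S$, then Step 1 with $s=0$ gives $\inf_td(t)=0$. Restarting the trajectory at times when $d$ is small and applying Step 2, we obtain $d(t)\to0$. By Proposition 2.1, the case $\xi(0)=e/n$ is the solution of (1) with initial condition $P_0$. ■

### A.3 Proof of theorem 4.2

Here (11) and (12) hold with $\gamma=0$, so $G(s,t)\ge0$ for $s\le t$.

Suppose $x^*$ satisfies (10) and is unstable. By continuity of $d$, there are $\delta\in(0,\min_{i\in S}x_i^*)$ and trajectories with $d^k(0)\to0$ and $d^k(t_k)=\delta$. Pass to a subsequence along which $\xi^k(0)\to\zeta$ and $\xi^k(t_k)\to\zeta'$, and put

$$z=\frac{\zeta X}{\zeta\cdot X},\qquad z'=\frac{\zeta'X}{\zeta'\cdot X}.$$

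Bounded convergence gives $\mathbb Ez=x^*$ and $|\mathbb Ez'-x^*|=\delta$. Thus $\zeta$ has support $S$, and $\zeta'$ is positive on $S$.

For some $\lambda>0$ and all large $k$, the coordinates of $\xi^k(0)$ and $\xi^k(t_k)$ in $S$ are at least $\lambda$. Both vectors then satisfy $\lambda\sum_{i\in S}X_i\le\xi\cdot X\le1$. So the random variable defining $G^k(0,t_k)$ is bounded in absolute value by $2\ln(1/\lambda)-\ln\sum_{i\in S}X_i$, which is integrable by (10). Dominated convergence gives

$$0\le\mathbb E\sum_{i\in S}x_i^*\ln\frac{z_i'}{z_i}=\mathbb E\sum_{i\in S}z_i\ln\frac{z_i'}{z_i}.$$

For the equality, note that the two sums differ by $\sum_{i\in S}(x_i^*-z_i)\ln(\zeta_i'/\zeta_i)$, which has mean zero.

By $\ln u\le u-1$, the last sum in the display is non-positive, and vanishes only if $z'=z$. So $z'=z$ almost surely, contradicting $|\mathbb Ez'-\mathbb Ez|=\delta$.

For the second assertion, fix $\delta>0$. Each equilibrium has an open neighbourhood from which the mean stays within $\delta$ of that equilibrium. The union of these neighbourhoods contains a uniform neighbourhood of the compact set of equilibria. ■

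### A.4 Proof of theorem 4.3

Since $x^*$ is interior, $(x^*-\mu)\cdot Ux^*=0$. The identity in (11), together with (6), gives $\gamma\int_0^td^2\,dr\le G(t,0)$ for some $\gamma>0$.

Suppose $\min_i\mu_i(t)>a$ for all $t\ge t_0$, and put $\lambda=\min\{\lambda(a),1/n\}$. For $t\ge t_0$, all coordinates of $\xi(0)$ and $\xi(t)$ lie in $[\lambda,1]$. So (7) gives

$$\gamma\int_0^td(r)^2\,dr\le d(t)\ln\frac1\lambda.$$

The right-hand side is bounded, so $d^2$ is integrable, and $d(t)\to0$ along some sequence of times tending to infinity. The same inequality along that sequence gives $\int_0^\infty d^2\,dr=0$. This contradicts $d(0)>0$. ■
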